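# Differentially Private Non-Convex Empirical Risk Minimization on Every Convex Set: Optimal Rates for the Frank-Wolfe Gap and the Projected Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the Frank-Wolfe gap and the norm of the projected gradient are equally hard to make small under differential privacy. For pure $\epsilon$-differential privacy, smooth non-convex losses and convex regularizers, we determine both minimax rates on every compact convex set, up to logarithmic factors that do not involve the dimension. If $e_k$ denotes the $k$-th entropy number of the set, the rates are

$$\max_{1\le k\le n\epsilon}\ \min\Big\{e_k,\frac{k}{n\epsilon}\Big\}\quad\text{(projected gradient)},\qquad \max_{1\le k\le n\epsilon}\ e_k\cdot\frac{k}{n\epsilon}\quad\text{(Frank-Wolfe gap)}.$$

The second can be as small as the square of the first. The lower bounds use convex losses, so non-convexity does not change either rate. Our main tool is a nested exponential mechanism that gives non-convex losses the guarantee of objective perturbation: its output is close to an exact stationary point of the objective plus a sub-Gaussian linear term. For polytopes with few vertices and no regularizer, it attains the optimal gap $\tilde O((n\epsilon)^{-2/3})$.

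## Introduction

Private learning with a non-convex loss is usually judged by how close the released model is to being stationary. Without constraints, this means the norm of the gradient. With a constraint set or a non-smooth regularizer, there are two standard substitutes.

**Definition 1 (DP-ERM and its two measurements).** Let $D=\{z_1,\dots,z_n\}$ be a dataset, $\mathcal C\subset\mathbb R^p$ a compact convex set and $r$ a public convex regularizer. Put $F(x)=\frac1n\sum_i f(x,z_i)$ and $F^r=F+r$. The **Frank-Wolfe gap** and the **projected gradient** at $x\in\mathcal C$ are

$$\mathcal G(x)=\max_{v\in\mathcal C}\{\langle\nabla F(x),x-v\rangle+r(x)-r(v)\},$$

$$\mathcal P(x)=x-\arg\min_{u\in\mathcal C}\{\langle\nabla F(x),u\rangle+\tfrac12\|u-x\|^2+r(u)\}.$$

The task is to privately release $x^{\rm priv}\in\mathcal C$ with small $\mathbb E\,\mathcal G(x^{\rm priv})$ or small $\mathbb E\|\mathcal P(x^{\rm priv})\|$.

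Write $N=n\epsilon$. Wang and Xu (2019) gave $(\epsilon,\delta)$-DP algorithms for both kinds of measurement. They obtained the same bound $\tilde O(\sqrt{G_{\mathcal C}/N})$ for each, where $G_{\mathcal C}$ is the Gaussian Width, and remarked on the coincidence. This raises three questions. 1) Does the coincidence belong to the problem or to the algorithms? 2) Which feature of a given set $\mathcal C$ determines each optimal rate? 3) Does non-convexity affect either rate?

We answer all three for $\delta=0$, and the first also for $\delta>0$. Let $e_k$ be the least radius at which $2^k$ balls cover $\mathcal C$, and define

$$\Lambda=\max_{1\le k\le N}\min\{e_k,\ k/N\},\qquad \Gamma=\max_{1\le k\le N}e_k\cdot k/N. \tag{1}$$

| Constraint set | Projected gradient | Frank-Wolfe gap, worst-case $r$ | Frank-Wolfe gap, $r=0$ |
|---|---|---|---|
| Any $\mathcal C$ | $\Lambda$ | $\Gamma$ | $\Gamma$ if $N\ge p^2$ |
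| $\ell_2$ ball, $p\le N$ | $p/N$ | $p/N$ | $p/N$ |
| $\ell_1$ ball | $\min\{p/N,N^{-1/3}\}$ | $\min\{\sqrt p/N,N^{-1/2}\}$ | $\min\{\sqrt p/N,N^{-2/3}\}$ |
| Ellipsoid with axes $\propto1/k$, $p\ge N$ | $N^{-1/2}$ | $N^{-1}$ | $N^{-1}$ |

Table 1: Minimax rates under $\epsilon$-DP, up to logarithmic factors. Each set is scaled to diameter 1.

**Table 1** collects the rates. Our contributions are the following.

1. In low dimension, we give an $\epsilon$-DP mechanism for non-convex losses whose stationarity error behaves like Gaussian noise (**Algorithm 1**). Fitting this noise to $\mathcal C$ gives Frank-Wolfe gap $\tilde O(\Gamma)$. Only the average loss has to be smooth, and its smoothness parameter enters only through logarithms.
2. In high dimension, we obtain the same bound by running the mechanism on a linear sketch. We prove that $\Gamma$ and $\Lambda$ are optimal for every $\mathcal C$.
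3. For the convex hull of a finite set $A$ and $r=0$, we reduce the gap to $\tilde O((\ln|A|/N)^{2/3})$. On the $\ell_1$ ball, this separates the two measurements even when $\delta>0$.

These results concern achievable utility. The algorithms use global minimization and exact sampling, and we do not claim that they run in polynomial time. Complete proofs are in the supplemental material.

## Related Work

For non-convex losses with $\delta>0$, variance reduction gives gradient norm $\tilde O((\sqrt p/N)^{2/3})$ (Arora et al. 2023; Tran and Cutkosky 2022). An exponential-mechanism warm start gives $\tilde O(p^{2/3}/N)$ (Lowy, Ullman, and Wright 2024). Both bounds require every individual loss to be smooth, and both are polynomial in the smoothness parameter. Bassily, Guzmán, and Menart (2021) study the population Frank-Wolfe gap. On polytopes with polynomially many vertices and $r=0$, our gap $\tilde O(\min\{\sqrt p/N,N^{-2/3}\})$ improves on what those gradient bounds give for the gap, and on the Gaussian Width bound of Wang and Xu, while having $\delta=0$.

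For $\delta=0$, two general methods are available. One uses a stationarity measurement as the score of the exponential mechanism, as in Reimherr and Awan (2019). Its standard analysis on a net gives $O(\Lambda)$ for either measurement. The other converts approximate privacy to pure privacy by taking $\ln(1/\delta)$ of order $p$ (Lin et al. 2025). Applied to the bound of Wang and Xu, it gives $\tilde O((G_{\mathcal C}\sqrt p/N)^{1/2})$, whereas $\Gamma=\tilde O(G_{\mathcal C}\sqrt p/N)$.

Objective perturbation is due to Chaudhuri and Monteleoni (2009). Talwar, Thakurta, and Zhang (2014) analyzed it through the Gaussian Width. It needs convexity, although Neel et al. (2020) have a non-convex version for excess risk on discrete domains.

Our proofs draw on several earlier ideas.

- The recursion in Algorithm 1 has the form of nested logit (McFadden 1978) and of probability cascades (Ruelle 1987).
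- Shrinking search regions appear in private convex optimization (Feldman, Koren, and Talwar 2020), and chaining appears in private query release (Błasiok et al. 2019).
- Hardt and Talwar (2010) used packing bounds and subspace decompositions to study pure privacy for individual convex bodies. Our Lemma 5 is the halving argument of Milman and Pisier (1987).
- Random projections were used for private ERM by Kasiviswanathan and Jin (2016). Lemma 6 combines them with a known argument about approximately convex sets (see Dilworth, Howard, and Roberts 2000).

The main new step is Theorem 2, which shows that the nested mechanism leaves a sub-Gaussian stationarity error without any convexity of the loss.

## Preliminaries

Norms without a subscript are Euclidean. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\ln N$. In Table 1 and in comparisons with other work, it also hides powers of $\ln p$ and $\ln(1/\delta)$.

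**Definition 2 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for every event $S$ whenever $D,D'$ differ in one record. It is $\epsilon$-DP if this holds with $\delta=0$.

**Definition 3 (Entropy Numbers and Gaussian Width).** For a compact set $K$ and an integer $k\ge0$, let $e_k(K)$ be the infimum of the $t$ for which $2^k$ closed balls of radius $t$ cover $K$. Let $G_K=\mathbb E\max_{x\in K}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. We write $e_k=e_k(\mathcal C)$.

**Lemma 1 (Exponential Mechanism; McSherry and Talwar 2007).** If $s$ is drawn from a finite set $S$ with probability proportional to $e^{-\beta u(s)}$, then $u(s)\le\min u+(\ln|S|+t)/\beta$ with probability at least $1-e^{-t}$. Also, suppose two unnormalized densities have the same support and their log-ratio ranges over an interval of length $\epsilon$. Then the normalized densities are within a factor $e^\epsilon$ of each other.

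**Lemma 2 (Johnson and Lindenstrauss 1984).** For every finite $X\subset\mathbb R^p$ there is a linear map $\Phi$ into $\mathbb R^d$, $d=O(\ln(2|X|))$, with $\|x-x'\|\le\|\Phi(x-x')\|\le2\|x-x'\|$ on $X$.

**Lemma 3 (Talagrand's comparison; see Vershynin 2018, Section 8.6).** Suppose a random vector $\xi$ satisfies $\Pr[\langle\omega,\xi\rangle\ge t]\le e^{-t^2/6}$ for all unit $\omega$ and all $t>0$. Then $\mathbb E\max_{x\in K}\langle\xi,x\rangle=O(G_K)$ for every compact $K=-K$.

**Lemma 4 (Figiel, Tomczak-Jaegermann, Pisier; see Pisier 1989).** For every symmetric convex body $K\subset\mathbb R^m$ there is a positive definite $T$ with $\mathbb E\|g\|_{TK}\le\sqrt m$ and $G_{TK}=O(\sqrt m\ln(2m))$. Here $\|\cdot\|_{TK}$ is the norm with unit ball $TK$.

**Assumption 1.** The set $\mathcal C$ has diameter 1, and $r$ is convex and continuous on it. Each $f(\cdot,z)$ is differentiable with $\|\nabla f(x,z)\|\le1$ on $\mathcal C$. On the input dataset, $\nabla F$ is $L$-Lipschitz, with $L=1$ unless stated otherwise. Finally, $0<\epsilon\le1$ and $N\ge4$.

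Assumption 1 is in force throughout. No privacy proof uses its smoothness condition.

## Low Dimension Case

### Objective Perturbation without Convexity

For convex losses, objective perturbation returns the minimizer of $F^r(x)+\langle\zeta,x\rangle$. Its Frank-Wolfe gap is at most $\max_{w\in\mathcal C-\mathcal C}\langle\zeta,w\rangle$. Since $\zeta$ points in a random direction, this can be far below $\|\zeta\|$. We want the same control over the direction of the error for non-convex losses.

The algorithm has four public inputs:

- a compact convex set $P\subseteq\mathcal C$;
- a linear map $\Phi:\mathbb R^p\to\mathbb R^d$;
- an orthogonal decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_I$, with projections $\pi_i$ and dimensions $d_i$;
- an integer $J\ge0$ such that

$$\|x-x'\|\le\|\Phi(x-x')\|+2^{-J}\qquad(x,x'\in P). \tag{2}$$

In this section it suffices to think of $P=\mathcal C$ and $\Phi$ the identity. Set

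$$\ell_i=\sqrt{2d_i+\ln(I(J+1)N)},\quad R_i=8(J+1)\ell_i,\quad B=\frac{N}{10(J+2)\sqrt I},\quad \beta_j=2^jB.$$

Let $Q=\{a:\|\pi_ia\|\le1\text{ for all }i\}$. Define $\psi(a)=\frac12\sum_iR_i^2\|\pi_ia\|^2$ on $Q$, and $\psi=+\infty$ outside $Q$.

---
**Algorithm 1** DP-Cascade$(F,r,P,\Phi,\{E_i\},J)$

1. Define $V_J(y)=\min_{x\in P}\{F^r(x)+\beta_J^{-1}\psi(2^J(\Phi x-y))\}$.
2. **for** $j=J-1,\dots,0$, define
$$V_j(y)=-\beta_j^{-1}\ln\int\exp\big(-\psi(a)-\beta_jV_{j+1}(y+2^{-j}a)\big)\,da.$$
3. Draw $y_0\in\mathbb R^d$ with density proportional to $\exp(-\beta_{-1}V_0(y))$.
4. **for** $j=0,\dots,J-1$, draw $a_j$ with density proportional to the integrand of $V_j(y_j)$, and set $y_{j+1}=y_j+2^{-j}a_j$.
5. **return** a minimizer $x^{\rm priv}$ of $r$ over $\{x\in P:\Phi x-y_J\in2^{-J}Q\}$.
---

Ties are broken lexicographically. By induction, each $V_j$ is bounded below, and the set where it is finite is bounded, has positive measure and does not depend on the data. Hence all draws are well defined.

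**Theorem 1.** Algorithm 1 is $\epsilon$-DP.

**Theorem 2.** There are random $x^*\in P$ and $\zeta\in\mathbb R^d$, and an event $\mathcal E$ of probability at least $1-1/N$, with the following properties.

(a) $\|x^{\rm priv}-x^*\|\le3\sqrt I\,2^{-J}$ and $r(x^{\rm priv})\le r(x^*)$.

(b) On $\mathcal E$, the point $x^*$ is exactly stationary for $F^r(x)+\langle\zeta,\Phi x\rangle$ over $P$. That is,
$$\langle\nabla F(x^*)+\Phi^\top\zeta,\ x^*-v\rangle+r(x^*)-r(v)\le0\qquad(v\in P).$$

(c) With $\kappa=O\big((J+1)^3\sqrt{I\ln(I(J+1)N)}\big)$, every compact $K=-K$ in $\mathbb R^d$ satisfies
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{w\in K}\langle\zeta,w\rangle\Big]\le\frac{\kappa}{N}\sum_{i=1}^I\sqrt{d_i}\,G_{\pi_iK}.$$

**Remark 1.** Think of $y_0,\dots,y_J,\Phi x^*$ as joined by springs of increasing stiffness, with $\zeta$ the force in the last spring. Each $y_j$ is drawn with the later steps taken into account, so the two forces on it balance up to a sub-Gaussian error. Nothing holds $y_0$ in place. Thus $\zeta$ is a sum of $J+1$ sub-Gaussian errors, whatever the shape of $F$.

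### Fitting the Noise to the Constraint Set

**Lemma 5.** Every symmetric compact convex $K\subset\mathbb R^d$ admits an orthogonal decomposition with $I\le1+\log_2d$ and
$$\sqrt{d_i}\,G_{\pi_iK}\le O(\ln(2d))\max_{0\le k\le d}(k+1)e_k(K)\qquad\text{for all }i.$$

To control the failure event, we add a data-independent **safeguard**. If $r(x^{\rm priv})>\min_{\mathcal C}r+2$, we return a minimizer of $r$ over $\mathcal C$ instead.

**Theorem 3.** Let $p\le N$ and let $L$ be arbitrary. Run Algorithm 1 with the safeguard, $P=\mathcal C$, $\Phi$ the identity, $J=\lceil\log_2((1+L)N)\rceil$, and the decomposition of Lemma 5 for $\mathcal C-\mathcal C$. Then
$$\mathbb E\,\mathcal G(x^{\rm priv})\le\Gamma\cdot\operatorname{polylog}((1+L)N).$$

## High Dimension Case

### Upper Bound for the Frank-Wolfe Gap

When $p\gg N$, a random projection may distort $\mathcal C$ badly. It does preserve a net of $\mathcal C$, but we need a convex domain to obtain stationarity. The next lemma shows that the convex hull of the net is also preserved.

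**Lemma 6.** There are a polytope $P\subseteq\mathcal C$, a linear map $\Phi$ into $\mathbb R^d$ with $d=O(N)$, and a number $\tau=\Theta(\Gamma\ln N)$ such that:

(a) every $v\in\mathcal C$ has some $s\in P$ with $\|s-v\|\le6\Gamma$ and $r(s)\le r(v)$;

(b) $\|x-x'\|-\tau\le\|\Phi(x-x')\|\le2\|x-x'\|+\tau$ for all $x,x'\in P$.

**Theorem 4.** For every $\mathcal C$, $r$ and $p$, there is an $\epsilon$-DP algorithm with $\mathbb E\,\mathcal G(x^{\rm priv})=\tilde O(\Gamma)$.

### The Projected Gradient and Matching Lower Bounds

For the projected gradient, the ordinary exponential mechanism is enough.

**Theorem 5.** For every $\mathcal C$, $r$ and $p$, there is an $\epsilon$-DP algorithm with $\mathbb E\|\mathcal P(x^{\rm priv})\|=O(\Lambda)$.

**Theorem 6.** Fix $\mathcal C$ and an integer $1\le k\le N$ with $e_k\ge1/(4N)$.

(a) There are a linear loss and a convex quadratic regularizer for which every $\epsilon$-DP algorithm has, on some dataset,
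$$\mathbb E\,\mathcal G(x^{\rm priv})=\Omega\Big(\frac{ke_k}{N\ln N}\Big).$$

(b) For $r=0$, there is a convex quadratic loss for which every $\epsilon$-DP algorithm has, on some dataset,
$$\mathbb E\|\mathcal P(x^{\rm priv})\|=\Omega\Big(\frac{\min\{e_k,k/N\}}{\ln N}\Big),\qquad \mathbb E\,\mathcal G(x^{\rm priv})=\Omega\Big(\frac{e_k\min\{e_k,k/N\}}{\ln N}\Big).$$

**Corollary 1.** Fix $\mathcal C$, and take the worst case over losses, regularizers and datasets satisfying Assumption 1. Under $\epsilon$-DP, the optimal projected gradient norm is $\tilde\Theta(\Lambda)$ and the optimal Frank-Wolfe gap is $\tilde\Theta(\Gamma)$. Restricting to convex losses changes neither rate. Restricting to $r=0$ does not change the first rate, and does not change the second when $N\ge p^2$.

**Remark 2.** By (1), $\Lambda^2\le\Gamma\le\Lambda$. The ellipsoid and the Euclidean ball in Table 1 attain the two extremes. Sudakov's inequality $e_k=O(G_{\mathcal C}/\sqrt k)$ gives $\Lambda=O((G_{\mathcal C}^2/N)^{1/3})$ and $\Gamma=O(G_{\mathcal C}/\sqrt N)$. However, the Gaussian Width determines neither rate. The ellipsoid and the $\ell_1$ ball in Table 1 have widths within a logarithmic factor of each other, yet their rates differ polynomially.

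### A Faster Rate on Polytopes

**Theorem 7.** Let $\mathcal C$ be the convex hull of a finite set $A$, and let $r=0$. There is an $\epsilon$-DP algorithm with
$$\mathbb E\,\mathcal G(x^{\rm priv})=\tilde O\big((\ln|A|/N)^{2/3}\big).$$

**Corollary 2.** Let $\mathcal C=\{x:\|x\|_1\le1/2\}$, $r=0$ and $N\le p\le\operatorname{poly}(N)$. The optimal Frank-Wolfe gap under $\epsilon$-DP is $\tilde\Theta(N^{-2/3})$. In contrast, every $(\epsilon,\delta)$-DP algorithm with $\delta=o(1/n)$ has worst-case expected projected gradient norm $\Omega(N^{-1/2})$.

**Remark 3.** On this set, the exponent $1/2$ of Wang and Xu cannot be improved for the projected gradient, while it can be improved for the Frank-Wolfe gap. A public regularizer also has a real cost here: under $\epsilon$-DP it raises the optimal gap from $N^{-2/3}$ to $N^{-1/2}$. We have not determined the unregularized gap for every high dimensional set, nor the rates for every set when $\delta>0$.

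## Supplemental Material

Since $\mathcal C$ contains a segment of length 1, we have $e_1\ge1/4$. Hence $\Gamma\ge1/(4N)$ and $\Lambda\ge1/N$. Also $e_0\le1$, $e_{\lfloor N\rfloor}\le2\Gamma$, and $e_k$ is non-increasing. It follows that

$$(k+1)\,e_{\lfloor k/2\rfloor}=O(N\Gamma)\qquad\text{for }0\le k\le O(N). \tag{3}$$

### Proof of Theorem 1

Use primes for a neighboring dataset. The function $h=F'-F$ is $(2/n)$-Lipschitz on $\mathcal C$. Put
$$X_j(y)=\{x\in P:\Phi x-y\in2^{1-j}Q\}.$$
For $a\in Q$ we have $X_{j+1}(y+2^{-j}a)\subseteq X_j(y)$. Points of $Q$ have norm at most $\sqrt I$, so (2) gives $\operatorname{diam}X_j(y)\le5\sqrt I\,2^{-j}$.

Wherever $V_j(y)$ is finite,
$$\min_{X_j(y)}h\ \le\ V_j'(y)-V_j(y)\ \le\ \max_{X_j(y)}h.$$
For $j=J$, this holds because only points of $X_J(y)$ enter the minimum in Step 1. It passes from $j+1$ to $j$ by the inclusion above, because Step 2 is monotone in $V_{j+1}$ and commutes with adding a constant.

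Given $y_j$, the log-ratio of the two unnormalized densities of $a_j$ therefore ranges over an interval of length at most
$$\beta_j\cdot\frac2n\cdot5\sqrt I\,2^{-j}=\frac{\epsilon}{J+2}.$$
For $y_0$, the length is at most $\beta_{-1}\cdot2/n\le\epsilon/(J+2)$. By Lemma 1 and composition, the $J+1$ draws are together $\epsilon$-DP. Step 5 does not use the data. ∎

### Proof of Theorem 2

Let $x^*$ attain $V_J(y_J)$, and put $a_J=2^J(\Phi x^*-y_J)\in Q$. Since $x^*$ is feasible in Step 5, part (a) follows from (2). Define
$$\zeta=B^{-1}\sum_iR_i^2\,\pi_ia_J.$$

**Step 1: a shift inequality.** Fix a block $i$. Write $R=R_i$, $\ell=\ell_i$, $u_j=R\pi_ia_j$ and $u_{-1}=0$. Then $\|u_j\|\le R$ always. We claim that for $0\le j\le J$ and every fixed $b\in E_i$,

$$\mathbb E\Big[\mathbf 1\{\|u_{j-1}+b\|\le R,\ \|u_j-2b\|\le R\}\ e^{\langle b,u_j-u_{j-1}\rangle-\frac32\|b\|^2}\Big]\le1. \tag{4}$$

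Consider moving $y_j$ by $v=2^{1-j}b/R$ while its neighbors in the chain stay fixed. Put
$$\Delta=V_j(y_j+v)-V_j(y_j),\qquad Z=e^{\psi(a_j)-\psi(a_j-2b/R)},\qquad Z'=e^{\psi(a_{j-1})-\psi(a_{j-1}+b/R)},$$
with $Z'=1$ when $j=0$.

For $j<J$, the substitution $a'=a-2b/R$ gives
$$\mathbb E[Z\mid y_0,\dots,y_j]=e^{\beta_jV_j(y_j)}\int_Qe^{-\psi(a-2b/R)-\beta_jV_{j+1}(y_j+2^{-j}a)}\,da\ \le\ e^{-\beta_j\Delta}.$$
For $j=J$, using $x^*$ as a candidate in $V_J(y_J+v)$ gives $Z\le e^{-\beta_J\Delta}$ directly. Since $\beta_{j-1}=\beta_j/2$, Jensen's inequality yields in both cases
$$\mathbb E[\sqrt Z\mid y_0,\dots,y_j]\le e^{-\beta_{j-1}\Delta}.$$

Let $q$ be the conditional density of $y_j$ given the earlier points. By Steps 3 and 4 of the algorithm,
$$Z'e^{-\beta_{j-1}\Delta}=\frac{q(y_j+v)}{q(y_j)}.$$
This ratio has expectation at most 1, so $\mathbb E[Z'\sqrt Z]\le1$.

On the event in (4), the shifted points lie in $Q$. Hence
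$$\ln Z'\ge-\langle b,u_{j-1}\rangle-\tfrac12\|b\|^2,\qquad \ln\sqrt Z=\langle b,u_j\rangle-\|b\|^2.$$
This proves (4).

**Step 2: the chain avoids the boundary of $Q$.** Let $\mathcal E$ be the event that $\|u_j-u_{j-1}\|\le4\ell$ for every block and every $0\le j\le J$. On $\mathcal E$, we have $\|u_j\|\le4(J+1)\ell=R/2$.

Suppose that in block $i$ the first violation occurs at $j$, and let $\xi=u_j-u_{j-1}$. Then $\|u_{j-1}\|\le R/2$ and $4\ell<\|\xi\|\le3R/2$. Fix in advance a $\frac14$-net of the unit sphere of $E_i$, of size at most $9^{d_i}$. Choose $\omega$ in it within $1/4$ of $\xi/\|\xi\|$, and let $b=\ell\omega$.

Clearly $\|u_{j-1}+b\|\le R$. With $\theta=2\ell/\|\xi\|\in[4\ell/(3R),1/2]$, we also have
$$\|u_j-2b\|\le\|(1-\theta)u_j+\theta u_{j-1}\|+\frac\ell2\le R-\frac{\theta R}2+\frac\ell2\le R.$$
Moreover, $\langle b,\xi\rangle\ge\frac34\ell\|\xi\|\ge3\ell^2$.

By (4), Markov's inequality and a union bound over the net, this first violation has probability at most
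$$9^{d_i}e^{-3\ell^2/2}\le\frac1{I(J+1)N}.$$
Summing over $i$ and $j$ gives $\Pr[\mathcal E]\ge1-1/N$.

On $\mathcal E$, the point $a_J$ is interior to $Q$. The last term of the objective defining $V_J(y_J)$ is therefore differentiable at $x^*$, with gradient $\Phi^\top\zeta$. First-order optimality and the convexity of $r$ give (b).

**Step 3: sub-Gaussian increments.** For a unit $\omega\in E_i$ and $0<t\le4\ell$, take $b=t\omega/3$. Then $2\|b\|\le R/2$, so the indicator in (4) equals 1 on $\mathcal E$. Consequently,
$$\Pr[\mathcal E,\ \langle\omega,u_j-u_{j-1}\rangle\ge t]\le e^{-t^2/6}.$$
For $t>4\ell$ the event is empty. Thus Lemma 3 applies to $\mathbf 1_{\mathcal E}(u_j-u_{j-1})$ and $\pi_iK$.

Since $\pi_i\zeta=(R_i/B)\sum_{j=0}^J(u_j-u_{j-1})$, we obtain
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{w\in K}\langle\zeta,w\rangle\Big]\le O(J+1)\sum_i\frac{R_i}{B}\,G_{\pi_iK}.$$
Substituting $R_i$ and $B$ proves (c). ∎

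### Proof of Lemma 5

The case $K=\{0\}$ is trivial. Otherwise, adding a ball of radius $e_0(K)/(d+1)$ to $K$ at most doubles the maximum in the statement. So assume that $K$ is a body in dimension $m$, initially $m=d$.

If $m=1$, use one block and note that $G_K\le e_0(K)$. If $m\ge2$, take $T$ from Lemma 4. Let $s_1\ge\dots\ge s_m$ be the eigenvalues of $T^{-1}$, and let $k=\lfloor m/2\rfloor$. Let $H$ be the span of the first $k$ eigenvectors, and let $E=H^\perp$.

We have $\pi_EK=(T^{-1}\pi_E)TK$ and $\|T^{-1}\pi_E\|\le s_k$. Contractions do not increase Gaussian Width, so
$$G_{\pi_EK}=O(s_k\sqrt m\ln(2m)).$$

By Jensen's inequality, $\mathbb E\|\pi_Hg\|_{TK}\le\sqrt m$. Since $k\ge m/3$, a uniform unit vector $\omega\in H$ has $\mathbb E\|\omega\|_{TK}=O(1)$. Let $B_H$ be the unit ball of $H$. Polar coordinates and Jensen's inequality give
$$\Big(\frac{\operatorname{vol}(TK\cap H)}{\operatorname{vol}B_H}\Big)^{1/k}=\big(\mathbb E\|\omega\|_{TK}^{-k}\big)^{1/k}=\Omega(1).$$
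For $K\cap H=T^{-1}(TK\cap H)$, the same quantity is therefore $\Omega(s_k)$. Comparing volumes with a cover by $2^k$ balls gives $s_k=O(e_k(K))$. Hence
$$\sqrt{\dim E}\;G_{\pi_EK}=O(k\,e_k(K)\ln(2m)).$$

Take $E$ as one block and repeat with the body $\pi_HK$ in $H$. The dimension is at least halved, and the entropy numbers do not increase. ∎

### Proof of Lemma 6

Cover $\mathcal C$ by at most $2^N$ balls of radius $3\Gamma$. In each nonempty intersection of a ball with $\mathcal C$, choose a minimizer of $r$. Let $S$ be the set of chosen points, and let $P$ be its convex hull. This gives (a).

Apply Lemma 2 to $\{(s+s')/2:s,s'\in S\}$, which contains $S$, to obtain $\Phi$ with $d=O(N)$. Define the Hilbert norm
$$\|x\|_\Phi=(\|x\|^2+\|\Phi x\|^2)^{1/2}.$$
In this norm $S$ has diameter at most 3. A midpoint of two points of $S$ lies in $\mathcal C$, so it is within $18\Gamma$ of $S$.

Now take an average of $2^t$ points of $S$. Pair the points, round each midpoint to $S$, and repeat. Each round moves the average by at most $18\Gamma$. Thus the average is within $18t\Gamma$ of $S$ in $\|\cdot\|_\Phi$.

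Every $x\in P$ is the mean of a distribution on $S$. Averaging $2^t$ independent samples and computing the variance shows that some such average is within $3\cdot2^{-t/2}$ of $x$. This is Maurey's argument.

With $t=\lceil2\log_2N\rceil$, every point of $P$ is therefore within $O(\Gamma\ln N)$ of $S$ in $\|\cdot\|_\Phi$. Part (b) follows from the distortion bound on $S$ and the triangle inequality. ∎

### Proofs of Theorems 3 and 4

For every $x\in\mathcal C$, we have $|\mathcal G(x)-(r(x)-\min_{\mathcal C}r)|\le1$. Hence the safeguard never increases the gap, and after it the gap is at most 3. It does not affect privacy.

Let $K=\Phi(P-P)$. By Theorem 2(a), (b) and Assumption 1, on $\mathcal E$ the output of Step 5 satisfies, for all $v\in P$,

$$\langle\nabla F(x^{\rm priv}),x^{\rm priv}-v\rangle+r(x^{\rm priv})-r(v)\le\max_{w\in K}\langle\zeta,w\rangle+3(1+L)\sqrt I\,2^{-J}. \tag{5}$$

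The complement of $\mathcal E$ contributes at most $3/N=O(\Gamma)$ to the expected gap.

For Theorem 3, $K=\mathcal C-\mathcal C$ and $e_k(K)\le2e_{\lfloor k/2\rfloor}$. Lemma 5 and (3) give $\sqrt{d_i}\,G_{\pi_iK}=O(N\Gamma\ln N)$. Now apply Theorem 2(c) to (5), and note that $(1+L)2^{-J}\le1/N$.

For Theorem 4, take $P,\Phi,\tau$ from Lemma 6. If $\tau>1$, a minimizer of $r$ already satisfies the bound. Otherwise choose $J$ with $\tau\le2^{-J}<2\tau$. Then (2) holds and $J=O(\ln N)$.

If $2^k$ balls of radius $t$ cover $\mathcal C$, then $2^k$ sets of diameter at most $4t+\tau$ cover $\Phi P$. It follows that
$$e_k(K)\le8e_{\lfloor k/2\rfloor}+2\tau.$$
Use the decomposition of Lemma 5 for $K$. Since $d=O(N)$, inequality (3) gives $\sqrt{d_i}\,G_{\pi_iK}=\tilde O(N\Gamma)$. So the right side of (5), restricted to $\mathcal E$, has expectation $\tilde O(\Gamma)$. By Lemma 6(a), allowing all $v\in\mathcal C$ adds at most $6\Gamma$. ∎

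### Proof of Theorem 5

Let $k\ge1$ be the least integer with $e_k\le k/N$. If $k=1$, then $k/N\le\Lambda$. Otherwise $1\ge e_{k-1}>(k-1)/N$, so $k/N\le2\Lambda$.

Choose a $(3k/N)$-net $S\subseteq\mathcal C$ of size at most $2^k$. Proximal maps are non-expansive. Hence $\|\mathcal P(x)\|$ is 3-Lipschitz in $x$, and it changes by at most $2/n$ when one record changes.

Draw $x\in S$ with probability proportional to $\exp(-N\|\mathcal P(x)\|/4)$. This is $\epsilon$-DP by Lemma 1. Since $\mathcal P$ vanishes at a global minimizer of $F^r$, some point of $S$ has $\|\mathcal P\|\le9k/N$. Lemma 1 then bounds the expected norm by $O(k/N)$. ∎

### Proof of Theorem 6

**A local packing.** Let $j_0=O(\ln N)$ be the least integer with $2^{-j_0}<e_k$. Let $M$ be the largest size of a $(\rho/2)$-separated subset of $\{x\in\mathcal C:\|x-c\|\le\rho\}$, over all $c\in\mathcal C$ and $\rho\in\{1,\frac12,\dots,2^{1-j_0}\}$.

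Maximal separated sets are covers. Refining one scale at a time therefore covers $\mathcal C$ by $M^{j_0}$ balls of radius $2^{-j_0}$. Thus $M^{j_0}>2^k$, so $M\ge2$ and $\ln M=\Omega(k/\ln N)$. Fix $c$, $\rho\ge e_k$ and points $x_1,\dots,x_M$ attaining $M$.

**The datasets.** Let $0<\theta\le\theta_0:=\frac12\min\{1,\ln M/N\}$ and $m=\lceil2\theta n\rceil\le n$. The dataset $D_i$ has $m$ records equal to $\frac{\theta n}{m\rho}(x_i-c)$, and its other records are zero. All records have norm at most $1/2$. On $D_i$,

$$-\frac1n\sum_{z\in D_i}\langle z,x\rangle+\frac{\theta}{2\rho}\|x-c\|^2=\frac{\theta}{2\rho}\|x-x_i\|^2+\text{const}. \tag{6}$$

Let $q=\min_i\Pr_{D_i}[\|x^{\rm priv}-x_i\|<\rho/4]$. These $M$ events are disjoint, and $e^{m\epsilon}\le eM$. Group privacy, applied under $D_1$, gives
$$q+\frac{(M-1)q}{eM}\le1,$$
so $q<0.85$. Hence, on some $D_i$, the output is at distance at least $\rho/4$ from $x_i$ with probability at least $0.15$.

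**Part (a).** Take $\theta=\theta_0$, $f(x,z)=-\langle z,x\rangle$ and $r(x)=\frac{\theta}{2\rho}\|x-c\|^2$. For convex losses the gap is at least the excess risk. By (6), it is at least $\theta\rho/32$ on the event above.

**Part (b).** Take $\theta=\min\{\theta_0,\rho/2\}$, set $r=0$, and move the quadratic term into the loss. Since $\theta/\rho\le1/2$, Assumption 1 holds. The gap is again at least $\theta\rho/32$ on that event. Also, $x-\nabla F(x)$ lies on the segment from $x$ to $x_i$, and hence in $\mathcal C$. Therefore $\|\mathcal P(x)\|=\frac\theta\rho\|x-x_i\|\ge\theta/4$ on that event. ∎

### Proof of Corollary 1

The upper bounds are Theorems 4 and 5. An index maximizing either expression in (1) has $e_k\ge1/(4N)$, so Theorem 6 gives the lower bounds.

It remains to treat the gap when $r=0$ and $N\ge p^2$. Let $k$ maximize $ke_k$. The volumetric covering bound gives $1/4\le ke_k\le3k\,2^{-k/p}$, so $k=O(p\ln(2p))$. Therefore $e_k\ge1/(4k)=\tilde\Omega(k/N)$, and Theorem 6(b) gives $\tilde\Omega(\Gamma)$. ∎

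### Proof of Theorem 7

The bound is trivial if $(N/\ln|A|)^{2/3}<16$. Otherwise, let $k=4^J\ge16$ be the largest power of 4 not exceeding this number. Let $X$ be the set of averages of $k$-tuples from $A$, and note that $A\subseteq X$. Take $\Phi$ from Lemma 2 for $X$, so that $d=O(k\ln|A|)$. Use one block, and put
$$U_y(x)=F(x)+\beta_J^{-1}\psi(2^J(\Phi x-y)).$$

We change two steps of Algorithm 1. Step 1 becomes
$$V_J(y)=-\beta_J^{-1}\ln\sum_{(v_1,\dots,v_k)\in A^k}\exp\Big(-\beta_JU_y\Big(\frac1k\sum_tv_t\Big)\Big).$$
Step 5 now draws a tuple with probability proportional to its term in this sum at $y=y_J$, and returns its average $x$.

The proof of Theorem 1 applies with $X$ in place of $P$. There are now $J+2$ draws, each costing at most $\epsilon/(J+2)$, so the algorithm is $\epsilon$-DP.

Define $a_J=2^J(\Phi x-y_J)$, and define $\zeta$ and $\mathcal E$ as before. In the proof of (4), the bound $\mathbb E[Z\mid y_0,\dots,y_J]\le e^{-\beta_J\Delta}$ still holds. Indeed, multiplying a nonzero term of the sum at $y_J$ by $Z$ gives the corresponding term at the shifted point. Hence $\Pr[\mathcal E]\ge1-1/N$, we have $\|a_J\|\le1/2$ on $\mathcal E$, and Theorem 2(c) remains valid.

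Condition on $y_J$ and on all entries of the tuple except $v_t$, and apply Lemma 1 to $v_t$. A union bound over $t$ shows that, with probability at least $1-1/N$,

$$U_{y_J}\Big(x+\frac{v-v_t}{k}\Big)\ge U_{y_J}(x)-\frac{\ln(kN|A|)}{\beta_J}\qquad\text{for all }t\le k,\ v\in A. \tag{7}$$

Each replacement moves $a_J$ by at most $2/\sqrt k\le1/2$, so on $\mathcal E$ it stays in $Q$. Within that region, the smoothness parameter of $U_{y_J}$ along $v-v_t$ is at most
$$L'=1+\frac{4R_1^2\sqrt k}{B}=\tilde O\Big(1+\frac{k^{3/2}\ln|A|}{N}\Big)=\tilde O(1).$$
Since $\beta_J=B\sqrt k$, inequality (7) implies, on $\mathcal E$,
$$\langle\nabla F(x)+\Phi^\top\zeta,\ v_t-v\rangle\le\frac{\sqrt k\,\ln(kN|A|)}{B}+\frac{L'}{2k}=\tilde O(1/k).$$

Averaging over $t$ gives
$$\mathcal G(x)\le\tilde O(1/k)+\max_{w\in K}\langle\zeta,w\rangle,\qquad K=\Phi(\mathcal C-\mathcal C).$$
The set $K$ is the convex hull of at most $|A|^2$ vectors of norm at most 2, so $G_K=O(\sqrt{\ln|A|})$. By Theorem 2(c), the last term contributes $\tilde O(\sqrt k\ln|A|/N)=\tilde O(1/k)$ in expectation. Since $\mathcal G\le1$, the two failure events contribute at most $2/N$. ∎

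### Proof of Corollary 2

For $k\le p$, the set $\mathcal C$ contains a $k$-dimensional ball of radius $1/(2\sqrt k)$. Comparing volumes gives $e_k\ge1/(4\sqrt k)$. Theorem 6(b) with $k=\lfloor N^{2/3}\rfloor$, together with Theorem 7, proves the first claim.

For the second claim, we use the fingerprinting bound in Lemma 5.1 of Bassily, Smith, and Thakurta (2014). It states that, for $\delta=o(1/m)$, every $(\epsilon,\delta)$-DP estimator of the mean of $m$ vectors in $\{\pm k^{-1/2}\}^k$ has error $\Omega(\min\{1,\sqrt k/(m\epsilon)\})$ with probability at least $1/3$ on some dataset.

Take $k=\lfloor N/2\rfloor$ and $m=\lfloor\sqrt k/\epsilon\rfloor\le n$. Embed $m$ such vectors in $\mathbb R^p$ and add $n-m$ zero records. The mean $\mu$ of the full dataset has $\|\mu\|_1\le m\sqrt k/n\le1/2$, so $\mu\in\mathcal C$.

The loss $f(x,z)=\frac14\|x-z\|^2$ satisfies Assumption 1 and gives $\mathcal P(x)=(x-\mu)/2$. The vector $(n/m)x^{\rm priv}$ is a private estimate of the mean of the $m$ vectors, with error $2(n/m)\|\mathcal P(x^{\rm priv})\|$. Hence, on some dataset,
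$$\mathbb E\|\mathcal P(x^{\rm priv})\|=\Omega(m/n)=\Omega(N^{-1/2}).\qquad∎$$
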